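# A Short Proof of the Seller's Optimal Strategy in an Online Auction

Claude

*Autonomous unpublished manuscript*

Guo [2002] asked when a seller should close an auction that has no deadline, if log-bids follow a Brownian motion with drift, a reserve is always available, and waiting has a linear cost. When the cost rate is positive and exceeds the drift, the answer is to stop on leaving an explicit interval. We prove Guo's theorem by translating one fixed convex curve until it rests on both linear pieces of the reward. The proof uses optional sampling at bounded times. It needs no Itô formula, free-boundary equations, or general theory of optimal stopping.

All drifts and cost rates are treated, and a misprint and the boundary cases of the published statement are corrected. When the cost rate equals a positive drift, the published value is proved for rules of finite expected duration; over all rules the value is infinite. Rescaling in place of translating solves the discounted problem.

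Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Stochastic Processes; K.4.4 [**Computers and Society**]: Electronic Commerce

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Martingales, online auctions, optimal stopping

## 1. INTRODUCTION

In an online auction, each offer must be answered before the next one is seen. Think of an operator selling spare bandwidth. A refusal keeps alive the chance of a better price, but the idle link costs money. A high offer should therefore end the auction. So should a very low one, since the market will take too long to recover and the operator may as well settle for the reserve.

Guo [2002] modeled this situation as an optimal stopping problem and gave both thresholds in closed form. The proof of the main result there, Theorem 3, is by verification. A piecewise candidate is guessed and checked against a variational inequality. Stochastic calculus is then applied to this candidate, which is not twice differentiable at the thresholds, and an integrability bound is taken from Shepp and Shiryaev [1993]. Related discounted problems appear in Guo and Shepp [2001].

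The work closest to ours is the martingale method of Beibel and Lerche [1997], which bounds the reward by a martingale that meets it at the optimal time. Irle and Paulsen [2004] developed the method for linear costs; see also Christensen and Sohr [2020]. Christensen and Irle [2011] expressed it through harmonic majorants; see also Christensen [2011, Theorem 4.1]. This method avoids the variational inequality, but the right majorant must still be selected for the given starting point. In a two-sided problem, one tunes a parameter until an auxiliary function has equal maxima on the two sides. Another route, due to Dayanik and Karatzas [2003], first characterizes the value as a concave majorant in transformed coordinates and then constructs that majorant.

We borrow the martingale bound and remove the selection step. Translating a curve horizontally or vertically preserves the martingale property that we need, and these two motions suffice to fit the curve to the two pieces of the reward. Domination and contact then hold by the definition of an infimum, even when a threshold is infinite. Starting points outside the interval are handled by comparing paths, a device familiar from the American put (see, e.g., Jacka [1991]). Our contribution is this shorter argument, together with the corrections in Remark 2.

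The model is set up in Section 2. Section 3 builds the curves and states the theorems, which are numbered as in Guo [2002]. The seller's algorithm appears in Section 4, and Section 5 discusses the scope of the method. The appendices recall optional sampling and prove the theorems.

## 2. MATHEMATICAL FORMULATION

### 2.1 The Bid Process

Let $W$ be a standard Brownian motion with respect to a filtration $(\mathcal F_t)$. Fix $\sigma>0$ and $\theta\in\mathbb R$. The log-bid and the bid at time $t\ge0$ are

$$M_t=m+\theta t+\sigma W_t,\qquad X_t=e^{M_t}.$$

Put $\mu=\theta+\sigma^2/2$. We use the following textbook properties of $W$ [Karatzas and Shreve 1991].

PROPOSITION 1.

(1) *The processes $W_t$, $W_t^2-t$ and $\exp(\lambda W_t-\lambda^2t/2)$, for $\lambda\in\mathbb R$, are martingales.*

(2) *Almost surely, $W_t/t\to0$ and $\limsup_{t\to\infty}W_t=\infty$.*

### 2.2 Problem Formulation

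The seller has a reserve $l$ and a rate $r\in\mathbb R$. Suprema run over all stopping times $0\le\tau\le\infty$ for which the expectation is defined. The reward at $\tau=\infty$ is its upper limit as $t\to\infty$.

*Problem A.* For $m,l\in\mathbb R$, let $H_t=\max(M_t,l)$ and $R_t=H_t-rt$. Find

$$V^*(m,l)=\sup_\tau E[R_\tau].$$

In the single case $r=\theta>0$, only stopping times with $E\tau<\infty$ are admitted.

*Problem B.* For $X_0=x>0$ and $l>0$, let $Q_t=e^{-rt}\max(X_t,l)$. Find

$$H^*(x,l)=\sup_\tau E[Q_\tau].$$

*Remark 1.* Some restriction is needed for Guo's finite value to hold when $r=\theta>0$. In that case $R_t\ge m+\sigma W_t$, and $W$ reaches every positive level in finite time. The unrestricted supremum is therefore $+\infty$.

## 3. SOLUTIONS

### 3.1 Problem A

The value turns out to be finite exactly when

$$r\ge\max(0,\theta)\quad\text{and}\quad(r,\theta)\ne(0,0).\tag{1}$$

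Picture the graph of $\max(x,l)$ as a wedge. We want a curve that lies in the wedge, touches both sides, and along which the expected gain from waiting exactly pays the cost.

*Problem A1.* Find $-\infty\le a<b\le\infty$ and a continuous $h:\mathbb R\to\mathbb R$ such that

$$h(M_t)-rt\ \text{ is a martingale for every } m,\tag{2}$$

$$h(x)\ge l\ \text{ for all }x,\qquad h(x)-l\to0\ \text{ as }x\to a,\tag{3}$$

$$h(x)\ge x\ \text{ for all }x,\qquad h(x)-x\to0\ \text{ as }x\to b.\tag{4}$$

PROPOSITION 2. *Assume (1), and let $k=2\theta/\sigma^2$. Problem A1 is solved by a translate of the strictly convex function*

$$\varphi(y)=\frac{ry}{\theta}+\frac{e^{-ky}}{k\theta}\quad(\theta\ne0),\qquad\qquad\varphi(y)=\frac{ry^2}{\sigma^2}\quad(\theta=0).$$

PROOF. Since $k\theta=k^2\sigma^2/2$, Proposition 1(1) shows that $\varphi(M_t+c)-rt$ is a martingale for every constant $c$.

For $p=0,1$, let $u_p=\inf_y\,[\varphi(y)-py]$, and let $y_p$ be the point where this infimum is attained. Differentiation gives

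$$y_p=-\frac{\ln(r-p\theta)}{k},\qquad u_p=\frac{(r-p\theta)\,[1-\ln(r-p\theta)]}{k\theta}\tag{5}$$

for $\theta\neq0$, and $y_p=p\sigma^2/(2r)$, $u_p=-p\sigma^2/(4r)$ for $\theta=0$. Note that $r-p\theta\ge0$ by (1). If $r-p\theta=0$, then $\varphi(y)-py$ is a positive exponential, and its infimum $u_p=0$ is approached at the infinite point $y_p$ given by (5). In every case $u_0,u_1$ are finite and $y_0<y_1$.

Now set

$$c=u_0-u_1-l,\qquad h(x)=\varphi(x+c)-u_0+l,\qquad a=y_0-c,\qquad b=y_1-c.\tag{6}$$

Then (2) holds. With $y=x+c$, we have

$$h(x)-l=\varphi(y)-u_0,\qquad h(x)-x=\varphi(y)-y-u_1.$$

So (3) and (4) are just the definitions of $u_p$ and $y_p$. $\square$

Substituting (5) into (6) gives the closed forms.

| Case | $a$ | $b$ | $h(x)$ |
|---|---|---|---|
| $r>\max(0,\theta)$, $\theta\ne0$ | $l+\frac1k\left(\frac{r-\theta}{\theta}\ln\frac{r}{r-\theta}-1\right)$ | $l+\frac1k\left(\frac r\theta\ln\frac r{r-\theta}-1\right)$ | $l+\frac r\theta(x-a)-\frac{r}{k\theta}\left(1-e^{-k(x-a)}\right)$ |
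| $r>0=\theta$ | $l-\frac{\sigma^2}{4r}$ | $l+\frac{\sigma^2}{4r}$ | $l+\frac r{\sigma^2}(x-a)^2$ |
| $r=\theta>0$ | $l-\frac1k$ | $\infty$ | $x+\frac1k e^{-k(x-a)}$ |
| $r=0>\theta$ | $-\infty$ | $l-\frac1k$ | $l-\frac1k e^{-k(x-b)}$ |

We always have $a<l<b$. Indeed, at a finite $a$ the nonnegative function $h(x)-x$ has slope $-1$, so its value $l-a$ there is positive. The same reasoning applies to $h(x)-l$ at a finite $b$.

We can now state the main theorem. Appendix B contains its proof.

THEOREM 3. (1) *If $r<\max(0,\theta)$ or $r=\theta=0$, then $V^*(m,l)=\infty$, and it is optimal never to stop.*

(2) *Otherwise, with $h,a,b$ as in (6),*

$$V^*(m,l)=\begin{cases}l,&m\le a,\\ h(m),&a<m<b,\\ m,&m\ge b.\end{cases}$$

*The exit time $\tau_*=\inf\{t\ge0: M_t\notin(a,b)\}$ satisfies $E[R_{\tau_*\wedge n}]\to V^*(m,l)$ as $n\to\infty$. It is itself optimal unless $r=\theta>0$ and $m>a$. In that case, no stopping time of finite mean attains the value.*

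*Remark 2.* The statement printed in Guo [2002] differs from this one in four respects.

(a) Its formula for $a$ has $\ln\frac{r-\theta}{r}$ in place of $\ln\frac r{r-\theta}$. This is a misprint, since it would give $a>l$ for $\theta<0$. Its exit time is also written with $X$ in place of $M$.

(b) For $r=0>\theta$ it gives the value $l$. This cannot hold, since stopping at once earns $m$ when $m>l$.

(c) For $r=\theta>0$ its formula agrees with ours, but it needs a restriction as in Remark 1. The lack of an optimal rule in this case is noted in Sections 4 and 5 of that article.

(d) Its formulas do not cover $\theta=0$.

### 3.2 Problem B

With discounting, the martingale property is preserved by rescaling the axes, so quotients take the place of differences. Assume $r\ge\max(0,\mu)$. The quadratic $\frac12\sigma^2\gamma(\gamma-1)+\mu\gamma-r$ is nonpositive at $0$ and at $1$, so its roots satisfy $\gamma_1\le0$ and $\gamma_0\ge1$.

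PROPOSITION 4. *Assume $r\ge\max(0,\mu)$. There are $0\le a<b\le\infty$ and a rescaling $f$ of $\psi(y)=y^{\gamma_0}+y^{\gamma_1}$ such that:*

(1) *$e^{-rt}f(X_t)$ is a martingale for every starting point;*

(2) *$f(x)\ge\max(x,l)$ for all $x>0$;*

(3) *$f(x)/l\to1$ as $x\to al$, and $f(x)/x\to1$ as $x\to bl$.*

PROOF. Each $e^{-rt}X_t^{\gamma_i}$ is an exponential martingale, so (1) holds for every rescaling. For $p=0,1$, the infimum $v_p=\inf_{y>0}\psi(y)/y^p$ is at least $1$. It is attained, or approached, at

$$z_p=\left(\frac{p-\gamma_1}{\gamma_0-p}\right)^{1/(\gamma_0-\gamma_1)}\in[0,\infty],$$

and $z_0<z_1$. Set

$$f(x)=\frac l{v_0}\,\psi\!\left(\frac{v_0x}{v_1l}\right),\qquad a=\frac{v_1z_0}{v_0},\qquad b=\frac{v_1z_1}{v_0}.\tag{7}$$

With $y=v_0x/(v_1l)$, we have $f(x)/l=\psi(y)/v_0$ and $f(x)/x=\psi(y)/(v_1y)$. This gives (2) and (3). $\square$

For $r>\max(0,\mu)$, Eq. (7) reproduces Guo's expressions:

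$$a=\frac{\gamma_1}{\gamma_1-1}\left(\frac{z_1}{z_0}\right)^{\gamma_0-1},\qquad b=\frac{\gamma_0}{\gamma_0-1}\left(\frac{z_1}{z_0}\right)^{\gamma_1},$$

$$f(x)=\frac{l}{\gamma_0-\gamma_1}\left[\gamma_0\left(\frac x{al}\right)^{\gamma_1}-\gamma_1\left(\frac x{al}\right)^{\gamma_0}\right].$$

In the boundary cases it gives:

- for $r=\mu>0$: $a=2r/(2r+\sigma^2)$ and $b=\infty$;
- for $r=0>\mu$: $a=0$ and $b=1+\sigma^2/(2|\mu|)$;
- for $r=\mu=0$: $a=0$, $b=\infty$ and $f(x)=x+l$.

The first two correct the published solutions, which fall below the immediate reward $x$ for large $x$. The next theorem is proved in Appendix C.

THEOREM 5. (1) *If $r<\max(0,\mu)$, then $H^*(x,l)=\infty$.*

(2) *Otherwise, with $f,a,b$ as in (7), $H^*(x,l)$ equals $l$ for $x\le al$, $f(x)$ for $al<x<bl$, and $x$ for $x\ge bl$. The exit time $\tau_*=\inf\{t\ge0:X_t\notin(al,bl)\}$ satisfies $E[Q_{\tau_*\wedge n}]\to H^*(x,l)$, and it is optimal if $r>\mu$.*

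## 4. A MEMORYLESS ALGORITHM FOR THE SELLER

The thresholds can be computed before the auction opens. After that, a seller who observes bids continuously needs only the current one.

ALGORITHM SELLER A$(\theta,\sigma,r,l)$, for $r\ge0$ and $r>\theta$

```
compute a and b from Eq. (6)
while a < M_t < b
    keep the auction open
if M_t >= b then accept the current bid
otherwise take the reserve l
```

For Problem B with $r\ge0$ and $r>\mu$, use Eq. (7) and test $X_t/l$ in place of $M_t$. When $r=\theta>0$ in Problem A, or $r=\mu\ge0$ in Problem B, the same loop with a sufficiently late deadline comes arbitrarily close to the value.

## 5. CONCLUDING REMARKS

The two thresholds appear to be coupled, but symmetry separates them. Each comes from minimizing a function of one variable, and a single translation or rescaling puts both in place. The construction also explains condition (1). It says that $\varphi$ has supporting lines or asymptotes of slopes $0$ and $1$, which are the slopes of the reward.

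The argument relies on constant coefficients, continuous paths and an infinite horizon. We make no claim about auctions with a fixed deadline, or about discrete bids that overshoot the thresholds.

## APPENDIX A. STOPPING TIMES AND OPTIONAL SAMPLING

*Definition 6.* A random time $\tau\in[0,\infty]$ is a *stopping time* if $\{\tau\le t\}\in\mathcal F_t$ for every $t\ge0$. We write $\tau\wedge n=\min(\tau,n)$.

THEOREM 7 (Optional sampling at bounded times) [Karatzas and Shreve 1991]. *If $N$ is a continuous martingale, $\tau$ is a stopping time and $0\le n<\infty$, then $E[N_{\tau\wedge n}]=E[N_0]$.*

## APPENDIX B. PROOF OF THEOREM 3

**Part (1).** We have $R_t=\max(m+(\theta-r)t+\sigma W_t,\ l-rt)$. If $r<\max(0,\theta)$, one of the two entries tends to $\infty$ almost surely, and so does its mean. If $r=\theta=0$, then $\limsup R_t=\infty$ and $E[R_t]=l+E(m-l+\sigma W_t)^+\to\infty$. In both cases $R_\infty=\infty$, and deterministic times already give $V^*=\infty$.

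**Part (2).** Let $D(x)=h(x)-\max(x,l)$. By (3) and (4), $D$ is continuous and nonnegative, and it tends to $0$ at $a$ and at $b$. By (2) and Theorem 7, every stopping time $\tau$ satisfies

$$E[R_{\tau\wedge n}]=h(m)-E[D(M_{\tau\wedge n})].\tag{8}$$

*Step 1: $V^*(m,l)\le h(m)$ for all $m$.* Suppose first that $r=0$ or $E\tau<\infty$. Then $R_{\tau\wedge n}\to R_\tau$ almost surely, with the integrable lower bound $l$ or $l-r\tau$, respectively. (If $r=0$, then $\theta<0$ and $R_t\to l$.) Fatou's lemma and (8) give $E[R_\tau]\le h(m)$.

The only other admitted case is $r>\max(0,\theta)$ with $E\tau=\infty$. Put $2\varepsilon=r-\max(0,\theta)$, $\lambda=2\varepsilon/\sigma^2$ and $Z_t=e^{\lambda(\sigma W_t-\varepsilon t)}$. Then

$$R_t\le\max(m,l)+(\sigma W_t-\varepsilon t)^+-\varepsilon t\le\max(m,l)+Z_t/\lambda-\varepsilon t.$$

Here $Z$ is a positive martingale with limit $0$, so $E[Z_\tau]\le1$ by Theorem 7 and Fatou's lemma. Hence $E[R_\tau]=-\infty$.

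*Step 2: $a<m<b$.* Almost surely, $M_{\tau_*\wedge n}$ tends to $a$ or to $b$. On $\{\tau_*<\infty\}$ this follows from continuity. If $\theta=0$, the interval is bounded and $\tau_*<\infty$ almost surely. If $\theta\ne0$, then $M_t\to\pm\infty$, so a path that never exits tends to an infinite endpoint.

Since $D$ is continuous and tends to $0$ at both endpoints, it is bounded between them. Bounded convergence in (8) gives $E[R_{\tau_*\wedge n}]\to h(m)$. Together with Step 1, this shows $V^*(m,l)=h(m)$.

If $r\ne\theta$, then $b<\infty$ and $l\le H_{\tau_*\wedge n}\le b$. Bounded convergence for $H$ and monotone convergence for the cost then give $E[R_{\tau_*}]=h(m)$.

*Step 3: $m\notin(a,b)$.* Keep $W$ and $\tau$ fixed. Raising $m$ by $\delta\ge0$ raises the reward on each path by an amount between $0$ and $\delta$. By Step 1,

$$V^*(m,l)\le V^*(a,l)\le h(a)=l\qquad(m\le a),$$

$$V^*(m,l)\le V^*(b,l)+m-b\le h(b)+m-b=m\qquad(m\ge b).$$

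Both bounds are attained by $\tau_*=0$.

*Nonattainment.* Let $r=\theta>0$, $m>a$ and $E\tau<\infty$. Applying Fatou's lemma to both expectations in (8) gives $E[R_\tau]+E[D(M_\tau)]\le h(m)$. In this case $D$ vanishes only at $a$. An optimal $\tau$ would thus have $M_\tau=a$ almost surely, and so $R_\tau\le l<h(m)$, a contradiction. $\square$

## APPENDIX C. PROOF OF THEOREM 5

Part (1) follows from $E[Q_t]\ge\max(xe^{(\mu-r)t},\,le^{-rt})\to\infty$.

For part (2), note that $Q_t$ converges almost surely, to $0$ if $r>0$ and to $l$ if $r=0$. Since $0\le Q_t\le e^{-rt}f(X_t)$, Theorem 7 and Fatou's lemma give $H^*(x,l)\le f(x)$ for all $x$.

Let $al<x<bl$, and put $D(y)=f(y)-\max(y,l)$. This function is bounded on $(al,bl)$. Indeed, if $a=0$ then $D(0+)=0$, and if $b=\infty$ then $\gamma_0=v_1=1$, so $f(y)-y$ is a multiple of $y^{\gamma_1}$. Also $D(X_{\tau_*})=0$ on $\{\tau_*<\infty\}$, so Theorem 7 gives

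$$E[Q_{\tau_*\wedge n}]=f(x)-e^{-rn}E[D(X_n);\ \tau_*>n].$$

The last term tends to $0$. For $r>0$ this follows from boundedness. For $r=0$ it follows from bounded convergence, because $X_n\to0$ and $D(0+)=0$. Hence $H^*(x,l)=f(x)$. If $r>\mu$, then $b<\infty$, and bounded convergence gives $E[Q_{\tau_*}]=f(x)$.

Finally, on each path $Q_t$ is nondecreasing in $x$ and $Q_t/x$ is nonincreasing in $x$. Therefore $H^*(x,l)\le f(al)=l$ for $x\le al$, and $H^*(x,l)/x\le f(bl)/(bl)=1$ for $x\ge bl$. Stopping at once attains both bounds. $\square$

## REFERENCES

BEIBEL, M. AND LERCHE, H. R. 1997. A new look at optimal stopping problems related to mathematical finance. *Statist. Sinica 7*, 93–108.

CHRISTENSEN, S. 2011. A method for pricing American options using semi-infinite linear programming. arXiv:1103.4483.

CHRISTENSEN, S. AND IRLE, A. 2011. A harmonic function technique for the optimal stopping of diffusions. *Stochastics 83*, 347–363.

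CHRISTENSEN, S. AND SOHR, T. 2020. General optimal stopping with linear costs. arXiv:2001.09470.

DAYANIK, S. AND KARATZAS, I. 2003. On the optimal stopping problem for one-dimensional diffusions. *Stochastic Process. Appl. 107*, 173–212.

GUO, X. 2002. An optimal strategy for sellers in an online auction. *ACM Trans. Internet Technol. 2*, 1, 1–13.

GUO, X. AND SHEPP, L. 2001. Some optimal stopping problems with nontrivial boundaries for pricing exotic options. *J. Appl. Probab. 38*, 647–658.

IRLE, A. AND PAULSEN, V. 2004. Solving problems of optimal stopping with linear costs of observations. *Sequential Anal. 23*, 297–316.

JACKA, S. D. 1991. Optimal stopping and the American put. *Math. Finance 1*, 2, 1–14.

KARATZAS, I. AND SHREVE, S. 1991. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer-Verlag.

SHEPP, L. AND SHIRYAEV, A. N. 1993. The Russian option: Reduced regret. *Ann. Appl. Probab. 3*, 631–640.
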